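# A Short Proof of the Lower Bound for Estimating Rényi Entropy of Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Obremski and Skorski showed that estimating the Rényi entropy rate of order $1<\alpha\le\infty$ of a rapidly mixing Markov chain on $m$ states takes $\Omega(m^{2-1/\alpha})$ samples. We derive their theorem from two observations about a chain with one heavy self-loop. The path that stays on the loop forces the entropy down, and a path that avoids the loop is no more likely than under uniform sampling. The proof treats all orders at once, gives explicit constants, and uses no coupling, perturbation theory or formula for the entropy rate.**

**As a separate application, replacing the loop by a short cycle raises the bound to $\Omega(m^2)$ for every $\alpha>1$. This matches their upper bound for the plug-in estimator up to logarithmic factors.**

***Index Terms*—Rényi Entropy, Markov Chains, Lower Bounds**

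## I. Introduction

We revisit the result of Obremski and Skorski [8] on how long a Markov source must be observed before its Rényi entropy can be estimated. The orders $2$ (collision entropy) and $\infty$ (min-entropy) matter most in cryptography, where they measure how much randomness a source can supply.

Kamath and Verdú [6] gave finite-sample guarantees for Markov sources and showed that a mixing assumption is necessary. Han et al. [4] determined the complexity for Shannon entropy of reversible chains over a wide range of mixing times. For orders $\alpha>1$, the paper [8] proved the lower bound $\Omega(m^{2-1/\alpha})$ and asked how to improve on the roughly quadratic cost of the plug-in estimator. We know of no other published proof of that lower bound.

### A. Independent Samples

For iid sources, Acharya et al. [1] obtained the lower bound $\Omega(m^{1-1/\alpha})$ using one symbol of mass about $m^{-(1-1/\alpha)}$. Sharp bounds for the various orders appear in [2], [11], [12]. The construction of [8] places such a symbol in one row of the transition matrix. That row is visited about once in $m$ steps, which accounts for the extra factor $m$.

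### B. Results and Techniques

Call a chain on $m$ states *well-behaved* if it is stationary, its spectral gap is at least $1/2$, and all its transition probabilities are at least $1/(2m)$. Such a chain is irreducible and aperiodic, with stationary masses at least $1/(2m)$. A lower bound for this class holds for every larger class. An estimator is *$\delta$-accurate* on a chain if its additive error is at most $\delta$ with probability at least $2/3$.

Fix any $1<\alpha\le\infty$ and $\delta>0$, and put $\beta=1-1/\alpha\in(0,1]$. The next two statements are Theorems 1 and 2 of [8], with explicit constants.

**Theorem 1** (Lower Bound for Entropy Rates)**.** *Let $m\ge 2^{3\delta+1/\beta}$. If an estimator of the order-$\alpha$ entropy rate uses $n$ samples and is $\delta$-accurate on all well-behaved chains, then*
$$n\ \ge\ \tfrac16\,2^{-3\delta}\,m^{2-1/\alpha}.$$
*In particular, $n=\Omega(m^{3/2})$ for collision entropy and $n=\Omega(m^2)$ for min-entropy.*

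**Theorem 2** (Lower Bound for Finite Paths)**.** *For every $N>\frac{\log m}{\beta\delta}$, the same bound holds for estimating the entropy per symbol of a path of length $N$.*

We keep the pair of chains from [8] and the use of Le Cam's method. The simplification is in the analysis (Table I), which relies on no outside theorem.

| Step | Proof in [8] | This proof |
|---|---|---|
| Closeness of paths | Induction, by coupling or dynamic programming | Union bound for one transition |
| Different stationary laws | Perturbation bound via hitting times | Discard the first state |
| Entropy, $\alpha<\infty$ | Spectral formula, block decomposition, Bauer–Fike theorem | Probability of one path |
| Entropy, $\alpha=\infty$ | Heaviest-cycle formula | The same path |
| Spectral gap | Bauer–Fike theorem | Trace |
| Finite paths | Equivalence of matrix norms | The same path |

TABLE I: Ingredients of the two proofs.

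The method also gives a stronger bound, which appears to be new for $\alpha<\infty$. It is not needed for Theorems 1 and 2.

**Theorem 3** (Quadratic Lower Bound)**.** *For all sufficiently large $m$, depending on $\alpha$ and $\delta$, an estimator as in Theorem 1 needs $n\ge\frac1{10}2^{-6\delta}m^2$ samples.*

For $\alpha>1.001$, Theorem 3 of [8] states, with a proof sketch, that the plug-in estimator attains error $0.001$ from $m^2\log^{O(1)}m$ samples. Its hypotheses hold for well-behaved chains, so no estimator can improve on its exponent.

## II. Preliminaries

### A. Notation

The state space is $S=\{1,\dots,m\}$, logarithms are binary, and transition matrices are row-stochastic. We write $U$ for the matrix with all entries $1/m$. The spectral gap of an irreducible chain is $1-\max|\lambda|$, the maximum being over eigenvalues $\lambda\ne1$.

### B. Entropy Rates

A random variable $X$ with law $\mu$ has Rényi entropy $\mathbf H_\alpha(X)=\frac1\beta\log\frac1{\|\mu\|_\alpha}$, including when $\alpha=\infty$. The $\alpha$-norm of a vector is at least any one coordinate. This gives the standard inequality
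$$\mathbf H_\alpha(X)\le\frac1\beta\log\frac1{\Pr[X=x]}\qquad\text{for every }x.\tag{1}$$
The entropy rate of a chain with matrix $M$ is $\mathbf H_\alpha(M)=\lim_N\frac1N\mathbf H_\alpha(X_1,\dots,X_N)$. The limit exists [6], [10], though our proofs work equally with $\limsup$.

### C. Le Cam's Method

Suppose an estimator is $\delta$-accurate on two chains whose target values differ by more than $2\delta$. Let $A$ be the event that its output is within $\delta$ of the first value. Then $A$ has probability at least $2/3$ under the first chain and at most $1/3$ under the second. The two probabilities therefore differ by at least $1/3$.

Our upper bounds on this difference hold for every set of samples, so they cover randomized estimators by averaging over the coins.

## III. Results and Proofs

Sections III-A to III-D are the complete proof of Theorem 1.

### A. Sample Paths

The following lemma is an instance of the "bad event" argument familiar from cryptography [3], [9].

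**Lemma 1** (One Exceptional Transition)**.** *Let $P,Q$ be transition matrices with $P_{xy}\le Q_{xy}$ for all $(x,y)\ne(a,b)$, and let $\pi$ be stationary for $P$. Start both chains from $X_0\sim\pi$. Then every event $A$ determined by $X_0,\dots,X_n$ satisfies*
$$\Pr\nolimits_P[A]-\Pr\nolimits_Q[A]\le n\,\pi_aP_{ab}.$$

*Proof.* A path that never takes the step $a\to b$ is no more likely under $P$ than under $Q$. The other paths have total $P$-probability at most $n\pi_aP_{ab}$, by a union bound over the $n$ steps. □

### B. Construction of the Hard Chain

Put $p=(2^{3\delta}/m)^\beta$. The hypothesis on $m$ gives $p\le1/2$, and $\beta\le1$ gives $p\ge1/m$. As in [8], fix a state $s$ and let $M$ agree with $U$ outside row $s$, with
$$M_{ss}=p,\qquad M_{sy}=\frac{1-p}{m-1}\quad(y\ne s).$$
Every entry other than $M_{ss}$ lies in $[\frac1{2m},\frac1m]$. The stationary law $\pi$ satisfies $\pi_s=p\,\pi_s+(1-\pi_s)/m$, so
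$$1/m\le\pi_s\le2/m.\tag{2}$$

### C. Spectral Gap

The matrix $U$ has rank one, so its gap is $1$. The matrix $M$ has rank at most two, so its only possible eigenvalue besides $0$ and $1$ is $\operatorname{tr}M-1=p-1/m$. Its gap thus exceeds $1-p\ge1/2$, and both stationary chains are well-behaved.

### D. Entropy Rates

*Proof of Theorem 1.* The stationary chain $M$ emits $N$ copies of $s$ with probability $\pi_sp^{N-1}\ge p^N/m$. By (1),
$$\frac1N\mathbf H_\alpha(X_1,\dots,X_N)\le\frac1\beta\log\frac1p+\frac{\log m}{\beta N}=\log m-3\delta+\frac{\log m}{\beta N}.\tag{3}$$
Hence $\mathbf H_\alpha(M)\le\log m-3\delta$, whereas $\mathbf H_\alpha(U)=\log m$.

Start both chains from $X_0\sim\pi$ and give the estimator $X_1,\dots,X_n$. This sample is stationary under both chains, because $U$ forgets its starting state in one step. Le Cam's method, Lemma 1 with $(a,b)=(s,s)$, and (2) give
$$\frac13\le n\,\pi_s\,p\le\frac{2np}{m}.$$
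Therefore $n\ge m/(6p)\ge\frac16 2^{-3\delta}m^{2-1/\alpha}$. □

### E. Lower Bounds for Finite Paths

*Proof of Theorem 2.* If $N>\frac{\log m}{\beta\delta}$, the right side of (3) is below $\log m-2\delta$. Under $U$ the entropy per symbol is exactly $\log m$. The last paragraph of the preceding proof applies unchanged. □

**Remark 1** (Prescribed Starting Law)**.** Suppose instead that $X_1$ has a given law $\nu$ with masses at least $m^{-c}$. Choose $s$ with $\nu_s\le1/m$. Under $M$ we have $\Pr[X_{t+1}=s]\le\frac12\Pr[X_t=s]+\frac1m$, so $\Pr[X_t=s]\le2/m$ for all $t$. The proof of Lemma 1 again bounds the difference of probabilities by $2np/m$.

The entropy per symbol is at least $(1-\frac1N)\log m$ under $U$, and at most $\log m-3\delta+\frac{c\log m}{\beta N}$ under $M$. So the same lower bound holds once $N>(1+c/\beta)\delta^{-1}\log m$.

### F. A Quadratic Lower Bound

To affect the entropy, the loop above needed probability about $m^{-\beta}$. A transition of probability $O(1/m)$ is enough if it closes a cycle whose other steps are heavy. Besides Lemma 1, we use two classical devices, both proved in place: Doeblin's contraction (see [7]) and diagonal rescaling of a nonnegative matrix (see [5]).

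*Proof of Theorem 3.* Let $k=\lfloor1/\beta\rfloor+1$, so that $1<k\beta\le2$. Let $C=2^{6\delta}$ and $m>\max(k,2C)$. Asymptotic notation refers to $m\to\infty$.

To *raise* an entry to $q$ means to set it to $q$ and the rest of its row to $(1-q)/(m-1)$. Define two matrices:

- $Q$ is obtained from $U$ by raising the entries $(1,2),\dots,(k-1,k)$ to $1/2$.
- $P$ is obtained from $Q$ by raising the entry $(k,1)$ to $C/m$.

In both, raised entries lie in $[\frac1m,\frac12]$ and the others lie in $[\frac1{2m},\frac1m]$. Also $P\le Q$ entrywise except at $(k,1)$.

*1) Mixing:* Each $R\in\{P,Q\}$ equals $(U+R')/2$ for a stochastic matrix $R'$. Hence $\|zR\|_1\le\|z\|_1/2$ for every complex row vector $z$ with sum zero. Left eigenvectors with eigenvalue other than $1$ have sum zero, so both stationary chains are well-behaved. The same inequality shows that three steps bring any starting law within total variation $1/8$ of stationarity.

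*2) Entropy of $P$:* Put $r=(m/2)^{1/k}$ and $w=1/(2r)$. One turn around the cycle $1\to2\to\dots\to k\to1$ has $P$-probability $2^{1-k}C/m=Cw^k$. Applying (1) to the path that repeats this cycle gives
$$\mathbf H_\alpha(P)\le\frac1\beta\log\frac1w-\frac{\log C}{k\beta}\le\frac1\beta\log\frac1w-3\delta.\tag{4}$$

*3) Entropy of $Q$:* Let $v_x=r^{\max(k-x,0)}$ and $W_{xy}=Q_{xy}v_y/v_x$. We have $v_1/m=w$, and $m^{-\beta}=o(w)$ because $\beta>1/k$. By the triangle inequality,
$$\|v/m\|_\alpha\le w+kw/r+m^{-\beta}=(1+o(1))\,w.$$
For $x\ge k$, row $x$ of $W$ equals $v/m$. For $x<k$, we have $W_{x,x+1}=w$, and $W_{xy}\le v_y/(mr)$ for all other $y$. So the largest $\alpha$-norm $L$ of a row of $W$ satisfies $L\le(1+o(1))w$.

Let $\mu$ be stationary for $Q$. The weights $v$ telescope along a path and lie in $[1,v_1]$. Thus the path $x_1,\dots,x_N$ has probability at most $v_1\mu_{x_1}\prod_{t<N}W_{x_tx_{t+1}}$. Take the $\alpha$-norm over $x_N$, then over $x_{N-1}$, and so on. This shows that the law of the path has $\alpha$-norm at most $v_1L^{N-1}$, so
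$$\mathbf H_\alpha(Q)\ge\frac1\beta\log\frac1L\ge\frac1\beta\log\frac1w-o(1).\tag{5}$$
By (4) and (5), the two rates differ by more than $2\delta$ for large $m$.

*4) Closeness of samples:* Let $\pi$ be stationary for $P$. Each column of $P$ has at most one raised entry, so $\max_x\pi_x\le\frac12\max_x\pi_x+\frac1m$. In particular $\pi_k\le2/m$.

Start both chains from $X_0\sim\pi$ and give the estimator $X_3,\dots,X_{n+2}$. Under $P$ this sample is stationary. Under $Q$ it is within total variation $1/8$ of a stationary sample, by step 1. Le Cam's method and Lemma 1 give
$$\frac13\le\frac18+(n+2)\cdot\frac2m\cdot\frac Cm.$$
Thus $n+2\ge5m^2/(48C)$, and $n\ge m^2/(10C)$ for large $m$. □

## IV. Conclusions

The lower bound of Obremski and Skorski follows from the probability of one path and a union bound for one transition. With a cycle in place of the loop, the same approach gives a quadratic bound at every order above one. The chains in that extension are not reversible, and we leave open the optimal exponent for reversible chains.
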